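# Asplund averaging without loss of moduli, with an application to the inertial subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two equivalent norms on a real Banach space, we construct a third one whose modulus of convexity is at least that of the first and whose modulus of smoothness is at most that of the second, both up to constants. In particular, a space with a $p$-uniformly smooth renorming and a $q$-uniformly convex renorming has one equivalent norm with both properties. This answers a question of Pisier. As an application, every space of martingale cotype $2$ and martingale type $p$ can be renormed so that the inertial subgradient extragradient method has best-iterate residual $O((\log N/N)^{1-1/p})$ on solvable variational inequalities with a globally monotone and Lipschitz operator. This bound requires a small constant step and anchoring weights $O(1/n)$. An example shows that the renorming theorem has the right dependence on the distance between the two norms.

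*2020 Mathematics Subject Classification.* 46B03, 46B20, 47J25, 60G42.

*Key words and phrases.* Asplund averaging, modulus of convexity, modulus of smoothness, martingale type, duality mapping, subgradient extragradient method.

## 1. Introduction

All spaces are real and of dimension at least two. Let $E$ be a Banach space and $B_r=\{x\in E:\|x\|\le r\}$. The moduli of convexity and smoothness of $E$ are

$$\delta(\varepsilon)=\inf\Big\{1-\Big\|\frac{x+y}{2}\Big\|:\ x,y\in B_1,\ \|x-y\|\ge\varepsilon\Big\},\qquad 0\le\varepsilon\le2,$$

$$\rho(t)=\sup\Big\{\frac{\|x+h\|+\|x-h\|}{2}-1:\ \|x\|=1,\ \|h\|=t\Big\},\qquad t\ge0.$$

If $E$ is smooth, we write $J$ for its normalized duality mapping and $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ for Alber's functional [1]. It is nonnegative, and

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{1.1}$$

**Definition 1.1.** Let $1<p\le2\le q<\infty$ and $k<1$.

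(i) The norm is *$q$-uniformly convex* if $\delta(\varepsilon)\ge c\varepsilon^q$ for some $c>0$.

(ii) The norm is *$p$-uniformly smooth* if $\rho(t)\le Kt^p$ for some $K<\infty$.

(iii) If $E$ is smooth, a mapping $T:E\to E$ with nonempty fixed point set $\operatorname{Fix}(T)$ is *$(k,0)$-demigeneralized* if
$$2\langle x-z,Jx-JTx\rangle\ge(1-k)\phi(x,Tx)\qquad(x\in E,\ z\in\operatorname{Fix}(T)).$$

For a nonempty closed convex set $C$ and an operator $A:E\to E^*$, let $VI(C,A)$ be the set of all $x\in C$ such that $\langle y-x,Ax\rangle\ge0$ for every $y\in C$. Equivalently, $0\in Ax+N_C(x)$, where $N_C$ is the normal cone.

The extragradient method of Korpelevič [11] solves this problem for monotone Lipschitz operators with two projections per step. Censor, Gibali and Reich [5] showed that the second one may be a projection onto a half-space. Chidume and Nnakwe [6] carried this to Banach spaces by means of the generalized projection $\Pi_Cx=\operatorname{argmin}_{y\in C}\phi(y,x)$. Khan, Ugwunnadi, Makukula and Abbas [10] added an inertial step, a demigeneralized mapping and an anchor $u$ in order to obtain strong convergence. With all parameters except the anchoring weights held constant, their scheme is

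$$\begin{cases}
w_n=J^{-1}((1-\theta)Jx_n+\theta Jx_{n-1}),\\
y_n=\Pi_CJ^{-1}(Jw_n-\tau Aw_n),\\
H_n=\{x\in E:\langle x-y_n,Jw_n-\tau Aw_n-Jy_n\rangle\le0\},\\
z_n=\Pi_{H_n}J^{-1}(Jw_n-\tau Ay_n),\\
v_n=J^{-1}((1-\lambda)Jz_n+\lambda JTz_n),\\
x_{n+1}=J^{-1}((1-\beta-\gamma_n)Jx_n+\beta Jv_n+\gamma_nJu),\qquad n\ge1.
\end{cases}\tag{1.2}$$

Both [6] and [10] assume that one and the same norm is $2$-uniformly convex and uniformly smooth. Convexity permits a constant step $\tau$. Smoothness turns a small value of $\|w_n-y_n\|$ into a small residual, so the resulting error bound depends on $\rho$. Since $VI(C,A)$ does not depend on the choice of an equivalent norm, one would like to run the method in a norm that has the best convexity and the best smoothness that the space allows.

Each property is well understood separately. Enflo [7] proved that superreflexive spaces have uniformly convex renormings. Pisier [16] characterized the spaces with a $q$-uniformly convex renorming, and those with a $p$-uniformly smooth renorming, by martingale inequalities. His theorem produces two different norms, and the obvious ways of combining them fail. A sum keeps the better convexity but may inherit the worse smoothness, and an infimal convolution does the opposite. The averaging method of Asplund [2] (see also [9]) gives a norm that is uniformly convex and uniformly smooth, but with weaker estimates for the moduli. This leads to the following problem of Pisier (see [17, Chapter 10]).

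> If $E$ has an equivalent $p$-uniformly smooth norm and an equivalent $q$-uniformly convex norm, does it have an equivalent norm with both properties?

The answer is known to be positive for $p=q=2$, by Kwapień's theorem [12], and for $p$-convex and $q$-concave Banach lattices (see [8] and [13, Section 1.f]). To our knowledge, the general case has remained open.

Starting from the double hypothesis of [10], we give a positive answer for every Banach space, and we do so for arbitrary moduli (Theorem 3.2). The main step is a sandwich theorem for second differences (Theorem 3.1). We then return to (1.2) and prove a residual bound in the new norm (Theorem 3.3).

The proof starts by turning a possible obstruction into a stationary Markov chain through linear programming duality. This follows the pattern of Ball's extension theorem [3]. Reading a stationary chain in both directions of time is an idea of Lyons and Zheng [14], used in Banach spaces by Naor, Peres, Schramm and Sheffield [15]. Our chain need not be reversible, and it has two kinds of steps. One kind forms a martingale forward in time and the other forms a martingale backward in time. We compare the two by counting their large oscillations, a classical device of martingale theory (see [18]).

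## 2. Preliminaries

For a real function $f$, put
$$\Delta f(x;h)=f(x+h)+f(x-h)-2f(x).$$

**Lemma 2.1.** (Nordlander, Lindenstrauss, Figiel; see [8] and [13, Section 1.e]) *There is an absolute constant $\Lambda$ such that the following hold in every Banach space.*

(i) *$\delta$ is nondecreasing and $\delta(\varepsilon)\le\varepsilon^2/4$.*

(ii) *$\rho$ is convex and increasing, and $\sqrt{1+t^2}-1\le\rho(t)\le t$. In particular, $t^2\le3\rho(t)$ for $t\le1$.*

(iii) *$\rho(st)\le\Lambda s^2\rho(t)$ for $s\ge1$.*

(iv) *A norm is $p$-uniformly smooth if and only if its dual norm is $p/(p-1)$-uniformly convex.*

Recall that $E$ has *martingale type $p$* if $\mathbb E\|\sum d_j\|^p\le K\sum\mathbb E\|d_j\|^p$ for some $K$ and all finite $E$-valued martingale difference sequences. It has *martingale cotype $q$* if, in the same sense, $\sum\mathbb E\|d_j\|^q\le K\,\mathbb E\|\sum d_j\|^q$.

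**Lemma 2.2.** (Pisier, [16]) *Let $1<p\le2\le q<\infty$. A Banach space has an equivalent $p$-uniformly smooth norm if and only if it has martingale type $p$. It has an equivalent $q$-uniformly convex norm if and only if it has martingale cotype $q$. Every superreflexive space has martingale type $p$ and martingale cotype $q$ for some such $p$ and $q$.*

**Lemma 2.3.** (Farkas; see [19, Section 7.3]) *Let $(\ell_i)$ be finitely many linear functionals on a finite-dimensional space, and let $a_i,b_i\in\mathbb R$. The system $a_i\le\ell_i(f)\le b_i$ is solvable if and only if $\sum\alpha_ia_i\le\sum\beta_ib_i$ for all $\alpha_i,\beta_i\ge0$ such that $\sum(\alpha_i-\beta_i)\ell_i=0$.*

The next estimates are of a standard kind. We prove them in the form we need.

**Lemma 2.4.** *Let $Q=\|\cdot\|^2$ and $K_0=24+6\Lambda$.*

(i) *If $z,h\in B_1$, then $\Delta Q(z;h)\le K_0\rho(\|h\|)$.*

(ii) *Let $z,h\in E$ and $s=\min\|z\pm h\|$. Then either $\Delta Q(z;h)\ge\|h\|^2/2$, or else $\|h\|<2s$ and $\Delta Q(z;h)\ge2s^2\delta(\|h\|/s)$.*

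*Proof.* Put $t=\|h\|$. We may assume that $r=\|z+h\|\ge s=\|z-h\|$. Then

$$\Delta Q(z;h)=\frac{(r-s)^2}{2}+2\Big(\frac{r+s}{2}-\|z\|\Big)\Big(\frac{r+s}{2}+\|z\|\Big),\tag{2.1}$$

and both terms are nonnegative.

(i) If $\|z\|\le t$, then $\Delta Q(z;h)\le8t^2\le24\rho(t)$. If $t<\|z\|\le1$, then (2.1) and Lemma 2.1 give
$$\Delta Q(z;h)\le2t^2+6\|z\|^2\rho(t/\|z\|)\le(6+6\Lambda)\rho(t).$$

(ii) If $r-s\ge t$, the first term of (2.1) suffices. Suppose that $r-s<t$. Since $r+s\ge2t$, we have $t<2s$. The vector $x=(s/r)(z+h)$ has norm $s$ and lies at distance $r-s$ from $z+h$. Hence $\|x-(z-h)\|\ge t$, and
$$2\|z\|\le r-s+\|x+z-h\|\le r+s-2s\,\delta(t/s).$$
The second term of (2.1) is therefore at least $2s^2\delta(t/s)$. □

**Lemma 2.5.** (Xu, [20]) *If $E$ is smooth and $2$-uniformly convex, there is $\mu>0$ such that $\phi(x,y)\ge\mu\|x-y\|^2$ for all $x,y\in E$.*

**Lemma 2.6.** (Alber, [1]; Chidume and Nnakwe, [6]) *Let $E$ be $2$-uniformly convex and uniformly smooth. Let $A:E\to E^*$ be monotone and $L$-Lipschitz, and let $0<\tau<\mu/L$. Given $w_n\in E$, define $y_n$ and $z_n$ as in (1.2). Then $Jw_n-\tau Aw_n-Jy_n\in N_C(y_n)$, and every $\bar x\in VI(C,A)$ satisfies*
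$$\phi(\bar x,z_n)\le\phi(\bar x,w_n)-\Big(1-\frac{\tau L}{\mu}\Big)\big(\phi(y_n,w_n)+\phi(z_n,y_n)\big).$$

## 3. Main results

We begin with a way of counting oscillations. Let $d_1,\dots,d_n\in B_1$ and $r>0$. Put $Z_0=0$ and

$$Y_j=Z_{j-1}+d_j,\qquad Z_j=\begin{cases}Y_j,&\|Y_j\|<r,\\0,&\|Y_j\|\ge r.\end{cases}$$

In the second case we call $j$ a *reset*. The number of resets is denoted by $\nu_r(d_1,\dots,d_n)$. Note that $\|Z_j\|<r$ for all $j$.

A sequence of finitely valued random vectors $d_1,\dots,d_n$ is *conditionally symmetric* if, for each $j$, the conditional law of $d_j$ given $d_1,\dots,d_{j-1}$ is invariant under $h\mapsto-h$.

**Lemma 3.1.** *Let $d_1,\dots,d_n$ be conditionally symmetric with values in $B_1$. For every function $\Phi:B_{r+1}\to\mathbb R$,*

$$\frac12\,\mathbb E\sum_{j=1}^n\Delta\Phi(Z_{j-1};d_j)=\mathbb E\Big[\Phi(Z_n)-\Phi(0)+\sum_{j\text{ reset}}\big(\Phi(Y_j)-\Phi(0)\big)\Big].\tag{3.1}$$

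*Proof.* The vector $Z_{j-1}$ is determined by $d_1,\dots,d_{j-1}$. By conditional symmetry,
$$\tfrac12\,\mathbb E\,\Delta\Phi(Z_{j-1};d_j)=\mathbb E[\Phi(Y_j)-\Phi(Z_{j-1})].$$
Write the last difference as $[\Phi(Z_j)-\Phi(Z_{j-1})]+[\Phi(Y_j)-\Phi(Z_j)]$. The first brackets telescope. The second bracket equals $\Phi(Y_j)-\Phi(0)$ at a reset and vanishes otherwise. □

**Lemma 3.2.** *Let $d_j,e_j\in B_1$ for $1\le j\le n$. Suppose that $\|\sum_{j\in P}(d_j-e_j)\|\le2$ for every interval $P\subset\{1,\dots,n\}$. Then*
$$\nu_4(d_1,\dots,d_n)\le\nu_1(e_n,\dots,e_1).$$

*Proof.* Let $j_1<\dots<j_m$ be the resets of $(d_1,\dots,d_n)$ with radius $4$, and put $j_0=0$. On each of the disjoint intervals $P_i=\{j_{i-1}+1,\dots,j_i\}$ we have $\|\sum_{P_i}d_j\|\ge4$. Hence $\|\sum_{P_i}e_j\|\ge2$.

Now run the procedure with radius $1$ on $(e_n,\dots,e_1)$. If no reset occurred while the terms indexed by $P_i$ were added, then $\sum_{P_i}e_j$ would be the difference of two vectors of norm less than $1$. This is impossible. So each $P_i$ contains a reset of the reversed sequence. □

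The following theorem says that a lower bound and an upper bound for second differences, attained by two different functions, are attained by a single function. The bounds may depend on the direction of the increment.

**Theorem 3.1.** *Let $a,b:B_1\to[0,\infty)$ be even functions with $a(0)=b(0)=0$. Assume the following.*

(C1) *There is $F:B_5\to[0,1]$ such that $\Delta F(z;h)\ge a(h)$ for all $z\in B_4$ and $h\in B_1$.*

(C2) *There is $G:B_2\to[0,\infty)$ such that $G(0)=0$, $G(z)\ge1$ whenever $\|z\|\ge1$, and $\Delta G(z;h)\le b(h)$ for all $z,h\in B_1$.*

*Then there is an even function $f:B_1\to[0,\infty)$ with $f(0)=0$ such that*

$$a(h)\le\Delta f(x;h)\le b(h)\qquad\text{whenever }x\pm h\in B_1.\tag{3.2}$$

*If $b$ is bounded, then $f$ is convex.*

*Proof.* We divide the proof into four steps.

**Step 1: duality.** Let $S\subset B_1$ be finite and symmetric, with $0\in S$. Put
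$$I=\{(x,h):\ h\ne0\text{ and }x,\ x+h,\ x-h\in S\}.$$
This set is finite, and $\|h\|\le1$ for $(x,h)\in I$. We first look for $f:S\to\mathbb R$ satisfying (3.2) for all $(x,h)\in I$.

Let $\alpha,\beta:I\to[0,\infty)$ satisfy

$$\sum_I\big(\alpha(x,h)-\beta(x,h)\big)\Delta f(x;h)=0\qquad\text{for every }f:S\to\mathbb R.\tag{3.3}$$

By Lemma 2.3, it suffices to prove that

$$\sum_I\alpha(x,h)a(h)\le\sum_I\beta(x,h)b(h).\tag{3.4}$$

The functions $a$, $b$ and $\Delta f(x;\cdot)$ are even. After averaging over $h\mapsto-h$, we may therefore assume that $\alpha$ and $\beta$ are even in $h$. If both vanish there is nothing to prove, so we may also assume that $\sum_I(\alpha+\beta)=1$. Now (3.3) becomes

$$\sum_I\alpha(x,h)\big(f(x+h)-f(x)\big)+\sum_I\beta(x,h)\big(f(x)-f(x+h)\big)=0.\tag{3.5}$$

**Step 2: a stationary chain.** Form a directed multigraph on $S$. Each $(x,h)\in I$ contributes two arcs, both with label $h$:

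- an *outward* arc from $x$ to $x+h$, of weight $\alpha(x,h)$;
- an *inward* arc from $x+h$ to $x$, of weight $\beta(x,h)$.

Discard the arcs of weight zero, and write $\pi(\omega)$ for the weight of an arc $\omega$. Taking for $f$ the indicator of a vertex $y$ in (3.5), we see that the total weight entering $y$ equals the total weight leaving $y$. Call this number $m(y)$. Both $\pi$ and $m$ are probability distributions.

Choose a random directed path $\omega_1,\dots,\omega_n$, with successive vertices $X_0,\dots,X_n$, according to the law

$$\mathbb P(\omega_1,\dots,\omega_n)=\frac{\pi(\omega_1)\cdots\pi(\omega_n)}{m(X_1)\cdots m(X_{n-1})}.\tag{3.6}$$

This law can be generated in two ways.

- *Forward:* choose $X_0$ with law $m$. Then choose each $\omega_j$ among the arcs leaving $X_{j-1}$, with probability $\pi(\omega_j)/m(X_{j-1})$.
- *Backward:* choose $X_n$ with law $m$. Then, for $j=n,\dots,1$, choose $\omega_j$ among the arcs entering $X_j$, with probability $\pi(\omega_j)/m(X_j)$.

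By induction on $j$, every $X_j$ has law $m$ and every $\omega_j$ has law $\pi$.

Let $d_j$ be the label of $\omega_j$ if this arc is outward, and $0$ otherwise. Let $e_j$ be the label of $\omega_j$ if it is inward, and $0$ otherwise. Then

$$X_j-X_{j-1}=d_j-e_j.\tag{3.7}$$

For $h\ne0$, the forward and backward descriptions give, respectively,
$$\mathbb P(d_j=h\mid X_0,\omega_1,\dots,\omega_{j-1})=\frac{\alpha(X_{j-1},h)}{m(X_{j-1})},$$
$$\mathbb P(e_j=h\mid X_n,\omega_n,\dots,\omega_{j+1})=\frac{\beta(X_j,h)}{m(X_j)},$$
where $\alpha=\beta=0$ outside $I$. Both expressions are even in $h$. Hence $(d_1,\dots,d_n)$ and $(e_n,\dots,e_1)$ are conditionally symmetric.

**Step 3: comparison of the two sequences.** Apply Lemma 3.1 to $(d_1,\dots,d_n)$ with $r=4$ and $\Phi=F$. By (C1),
$$\frac n2\sum_I\alpha(x,h)a(h)=\frac12\,\mathbb E\sum_{j=1}^na(d_j)\le1+\mathbb E\,\nu_4(d_1,\dots,d_n).$$
Apply it also to $(e_n,\dots,e_1)$ with $r=1$ and $\Phi=G$. By (C2),
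$$\mathbb E\,\nu_1(e_n,\dots,e_1)\le\frac12\,\mathbb E\sum_{j=1}^nb(e_j)=\frac n2\sum_I\beta(x,h)b(h).$$
All the $X_j$ lie in $B_1$, so by (3.7) Lemma 3.2 applies to every path. Consequently,
$$\sum_I\alpha(x,h)a(h)\le\frac2n+\sum_I\beta(x,h)b(h).$$
Letting $n\to\infty$ gives (3.4). Thus the finite system has a solution $f$.

**Step 4: compactness and convexity.** The function $\frac12(f(x)+f(-x))-f(0)$ solves the same system. So we may take $f$ even with $f(0)=0$. The constraints indexed by $(0,x)$ then give $0\le f(x)\le b(x)/2$ on $S$. Extend $f$ by zero to $B_1$.

Let $\mathcal K_S$ be the set of even functions in the compact product $\prod_{x\in B_1}[0,b(x)/2]$ that satisfy the constraints belonging to $S$. It is closed, and we have shown that it is nonempty. Since $\mathcal K_{S\cup S'}\subset\mathcal K_S\cap\mathcal K_{S'}$, there is a function $f$ that belongs to every $\mathcal K_S$. It satisfies (3.2).

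Finally, suppose that $b$ is bounded. Then $f$ is bounded, and it is midpoint convex because $a\ge0$. On a closed segment in $B_1$, let $\psi$ be $f$ minus the affine function that agrees with $f$ at the endpoints. Every point of the segment is the midpoint of an endpoint and a point of the segment. Hence $\sup\psi\le\frac12\sup\psi$, so $\psi\le0$ and $f$ is convex. □

**Corollary 3.1.** *Let $U:E\to Y$ be a linear operator between Banach spaces with $\|U\|\le1$. There is an even convex function $f:B_1\to[0,\infty)$ with $f(0)=0$ such that*
$$\frac15\,\delta_Y\Big(\frac{\|Uh\|}{15}\Big)\le\Delta f(x;h)\le K_0\,\rho_E(\|h\|)\qquad\text{whenever }x\pm h\in B_1.$$

*Proof.* By Lemma 2.4(i), condition (C2) holds with $G=\|\cdot\|^2$ and $b(h)=K_0\rho_E(\|h\|)$.

Fix $y_0\in Y$ with $\|y_0\|=10$, and put $F(z)=\|y_0+Uz\|^2/225$. On $B_5$ we have $5\le\|y_0+Uz\|\le15$, so $0\le F\le1$. For $z\in B_4$ and $h\in B_1$, Lemma 2.4(ii) in $Y$ and Lemma 2.1(i) give
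$$225\,\Delta F(z;h)\ge\min\Big\{\frac{\|Uh\|^2}{2},\ 50\,\delta_Y\Big(\frac{\|Uh\|}{15}\Big)\Big\}=50\,\delta_Y\Big(\frac{\|Uh\|}{15}\Big).$$
Thus (C1) holds with $a(h)=\frac15\delta_Y(\|Uh\|/15)$, and Theorem 3.1 applies. □

We can now prove the renorming theorem. The passage from a convex function to a norm through a level set is standard (compare [4]).

**Theorem 3.2.** *There are absolute constants $c,K>0$ with the following property. Let $\|\cdot\|_c$ and $\|\cdot\|_s$ be complete norms on $E$ such that*
$$\|x\|_c\le\|x\|_s\le D\|x\|_c\qquad(x\in E).$$
*Let $\delta_c$ be the modulus of convexity of the first norm and $\rho_s$ the modulus of smoothness of the second. For every $\eta\in(0,1]$ there is a norm $|||\cdot|||$ with*
$$\|x\|_s\le|||x|||\le(1+\eta)\|x\|_s\qquad(x\in E)$$
*whose moduli $\tilde\delta$ and $\tilde\rho$ satisfy*

$$\tilde\delta(\varepsilon)\ge c\,\eta\,\delta_c\Big(\frac{\varepsilon}{180D}\Big)\quad(0\le\varepsilon\le2),\qquad\tilde\rho(t)\le K\rho_s(t)\quad(t\ge0).\tag{3.8}$$

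*Proof.* Write $\|\cdot\|=\|\cdot\|_s$. The balls $B_r$ refer to this norm. Let $f$ be given by Corollary 3.1 for the identity mapping from $(E,\|\cdot\|_s)$ to $(E,\|\cdot\|_c)$. Then $f(x)=\frac12\Delta f(0;x)\le K_0\|x\|/2$. Define
$$g(x)=\|x\|^2+\frac{3\eta}{K_0}\,f(x/3),\qquad x\in B_3.$$
This function is even and convex, and $\|x\|^2\le g(x)\le\|x\|^2+\eta\|x\|/2$. In particular, $0\le g\le11$ on $B_3$, so convexity makes $g$ $11$-Lipschitz on $B_2$. By Lemma 2.4(i) and the inequality $3\rho_s(t/3)\le\rho_s(t)$,

$$\frac{3\eta}{5K_0}\,\delta_c\Big(\frac{\|h\|_c}{45}\Big)\le\Delta g(x;h)\le(K_0+1)\rho_s(\|h\|)\qquad(x,h\in B_1).\tag{3.9}$$

The set $W=\{g\le1\}$ is closed, convex and symmetric, and $B_{1/(1+\eta)}\subset W\subset B_1$. Let $|||\cdot|||$ be its Minkowski functional. This norm satisfies the stated equivalence. By continuity, $g(x)=1$ whenever $|||x|||=1$.

*Convexity.* Let $x,y\in W$ with $|||x-y|||\ge\varepsilon$. Put $z=(x+y)/2$ and $h=(x-y)/2$. Then $\|h\|_c\ge\varepsilon/(4D)$, so (3.9) gives
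$$1-g(z)\ge\tfrac12\Delta g(z;h)\ge\frac{3\eta}{10K_0}\,\delta_c\Big(\frac{\varepsilon}{180D}\Big).$$
If $z\ne0$, put $z'=z/|||z|||$. Then
$$1-g(z)=g(z')-g(z)\le11\|z'-z\|\le11(1-|||z|||).$$
The resulting inequality also holds for $z=0$. This proves the first estimate in (3.8) with $c=3/(110K_0)$.

*Smoothness.* Let $|||x|||=1$, and let $\xi\in E^*$ be a subgradient of $g$ at $x$. Then $\langle x,\xi\rangle\ge g(x)-g(0)=1$. Also $\langle y,\xi\rangle\le\langle x,\xi\rangle$ for all $y\in W$. Hence

$$|\langle h,\xi\rangle|\le\langle x,\xi\rangle\,|||h|||\qquad(h\in E).\tag{3.10}$$

Suppose that $v\in B_1$ and $\langle v,\xi\rangle=0$. Then $g(x\pm v)\ge1$, and so $1\le g(x+v)\le1+\Delta g(x;v)$. By convexity, $g(w)\ge1$ implies $g(w/g(w))\le1$, that is, $|||w|||\le g(w)$. Therefore (3.9) yields

$$|||x+v|||\le1+(K_0+1)\rho_s(\|v\|).\tag{3.11}$$

Now let $|||h|||=t\le1/4$. Write $h=\sigma x+v$ with $\sigma=\langle h,\xi\rangle/\langle x,\xi\rangle$. Then $\langle v,\xi\rangle=0$, and (3.10) gives $|\sigma|\le t$ and $\|v\|\le2t$. We have
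$$x\pm h=(1\pm\sigma)\Big(x\pm\frac{v}{1\pm\sigma}\Big),\qquad\Big\|\frac{v}{1\pm\sigma}\Big\|\le3t\le1.$$
Applying (3.11) twice, we get
$$|||x+h|||+|||x-h|||\le2+2(K_0+1)\rho_s(3t).$$
By Lemma 2.1(iii), $\tilde\rho(t)\le9\Lambda(K_0+1)\rho_s(t)$ for $t\le1/4$. For $t\ge1/4$, Lemma 2.1(ii) gives $\rho_s(t)\ge4t\rho_s(1/4)\ge t/12$, so $\tilde\rho(t)\le t\le12\rho_s(t)$. This proves the second estimate. □

Theorem 3.2 and Lemma 2.2 immediately give the answer to Pisier's question.

**Corollary 3.2.** *Let $1<p\le2\le q<\infty$. For a Banach space $E$, the following are equivalent.*

(i) *$E$ has martingale type $p$ and martingale cotype $q$.*

(ii) *$E$ has an equivalent $p$-uniformly smooth norm and an equivalent $q$-uniformly convex norm.*

(iii) *$E$ has an equivalent norm that is both $p$-uniformly smooth and $q$-uniformly convex.*

Because Theorem 3.2 allows arbitrary moduli, it also covers spaces whose extreme exponents are not attained.

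**Corollary 3.3.** *Let $(E,\|\cdot\|)$ be superreflexive and $\eta>0$. There is a single norm, within a factor $1+\eta$ of $\|\cdot\|$, that is $p$-uniformly smooth for every martingale type $p\in(1,2]$ of $E$ and $q$-uniformly convex for every martingale cotype $q\in[2,\infty)$ of $E$.*

*Proof.* Choose martingale cotypes $q_1\ge q_2\ge\cdots$ of $E$ such that every martingale cotype is at least some $q_n$. Choose equivalent $q_n$-uniformly convex norms $\|\cdot\|_n\le\|\cdot\|$. By Lemma 2.4(ii), there are $c_n>0$ such that
$$\Delta(\|\cdot\|_n^2)(z;h)\ge c_n\|h\|^{q_n}\qquad\text{whenever }z\pm h\in B_1.$$
Hence, for each $\sigma>0$, the norm
$$\|x\|_c=\Big(\|x\|^2+\sigma\sum_{n\ge1}2^{-n}\|x\|_n^2\Big)^{1/2}$$
is $q_n$-uniformly convex for all $n$.

Perform the same construction in $E^*$ with the exponents conjugate to the martingale types of $E$. By reflexivity and Lemma 2.1(iv), we obtain a norm $\|\cdot\|_s$ on $E$ that is $p$-uniformly smooth for every martingale type $p$. It lies within a factor $\sqrt{1+\sigma}$ of $\|\cdot\|$. Rescale $\|\cdot\|_c$ so that $\|\cdot\|_c\le\|\cdot\|_s$, and apply Theorem 3.2 with $\sigma$ in place of $\eta$. For small $\sigma$, the resulting norm is as required. □

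We now return to the setting of (1.2), where $q=2$.

**Corollary 3.4.** *Let $E$ have martingale cotype $2$ and martingale type $p\in(1,2]$. Then $E$ has an equivalent $2$-uniformly convex and $p$-uniformly smooth norm. For such a norm there are constants $\mu,K>0$ such that, for all $x,y\in B_1$,*

$$\mu\|x-y\|^2\le\phi(x,y)\le K\|x-y\|^p,\qquad\|Jx-Jy\|\le K\phi(x,y)^{1-1/p}.\tag{3.12}$$

*Proof.* The norm is given by Corollary 3.2, and the lower bound is Lemma 2.5. For $x,h\in B_1$, Lemma 2.4(i) gives a constant $K_1$ with
$$\phi(x+h,x)\le\phi(x+h,x)+\phi(x-h,x)=\Delta Q(x;h)\le K_1\|h\|^p.$$
Together with $\phi\le4$ on $B_1\times B_1$, this proves the upper bound for $\phi$.

Next, by (1.1),
$$0\le\phi(x+h,y)\le K_1\|h\|^p+\phi(x,y)+2\langle h,Jx-Jy\rangle.$$
Taking the infimum over $\|h\|=t\le1$, we get $2t\|Jx-Jy\|\le K_1t^p+\phi(x,y)$. For $x\ne y$, the choice $t=(\phi(x,y)/4)^{1/p}$ completes the proof. □

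**Theorem 3.3.** *Let $E$ have martingale cotype $2$ and martingale type $p\in(1,2]$, and equip it with a norm from Corollary 3.4. All notions below refer to this norm. Let $C\subset E$ be nonempty, closed and convex. Let $A:E\to E^*$ be monotone and $L$-Lipschitz, and let $T:E\to E$ be $(k,0)$-demigeneralized with $k\le0$. Assume that $\operatorname{Fix}(T)\cap VI(C,A)\ne\emptyset$ and that*
$$0<\tau<\mu/L,\qquad\theta\in[0,1],\qquad\beta,\lambda\in(0,1),\qquad\gamma_n\in[0,1-\beta].$$
*Run (1.2) from any $u,x_0,x_1\in E$, and put $\varepsilon_N=(1+\sum_{n=1}^N\gamma_n)/N$. Then there is a constant $K$ such that, for every $N\ge1$, some $n\le N$ satisfies*
$$\operatorname{dist}\big(0,Ay_n+N_C(y_n)\big)\le K\varepsilon_N^{1-1/p},\qquad\|y_n-z_n\|+\|z_n-Tz_n\|\le K\varepsilon_N^{1/2}.$$
*If $\gamma_n=O(1/n)$, then $\varepsilon_N=O(\log N/N)$.*

*Proof.* If $Jv=\sum_it_iJu_i$ is a convex combination, then (1.1) gives

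$$\phi(x,v)=\sum_it_i\phi(x,u_i)-\sum_it_i\phi(v,u_i).\tag{3.13}$$

Fix $\bar x\in\operatorname{Fix}(T)\cap VI(C,A)$. By (1.1) and Definition 1.1(iii),
$$\phi(\bar x,Tz_n)\le\phi(\bar x,z_n)+k\phi(z_n,Tz_n)\le\phi(\bar x,z_n).$$
Hence (3.13) and Lemma 2.5 yield
$$\begin{aligned}\phi(\bar x,v_n)&\le\phi(\bar x,z_n)-\mu\big((1-\lambda)\|v_n-z_n\|^2+\lambda\|v_n-Tz_n\|^2\big)\\&\le\phi(\bar x,z_n)-\mu\lambda(1-\lambda)\|z_n-Tz_n\|^2.\end{aligned}$$

Put $s_n=\phi(\bar x,x_n)$, $\kappa=\beta\min\{1-\tau L/\mu,\ \mu\lambda(1-\lambda)\}$ and
$$R_n=\phi(y_n,w_n)+\phi(z_n,y_n)+\|z_n-Tz_n\|^2.$$
Combining the last estimate with Lemma 2.6, and applying (3.13) to $w_n$ and $x_{n+1}$, we obtain

$$s_{n+1}+\kappa R_n\le(1-\gamma_n-\beta\theta)s_n+\beta\theta s_{n-1}+\gamma_n\phi(\bar x,u).\tag{3.14}$$

The right side is a convex combination. By induction, $s_n$ and $\kappa R_n$ are at most $\bar s=\max\{s_0,s_1,\phi(\bar x,u)\}$. By Lemma 2.5, the sequences $(w_n)$ and $(y_n)$ are therefore bounded. Inequality (3.14) also gives
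$$s_{n+1}+\beta\theta s_n+\kappa R_n\le s_n+\beta\theta s_{n-1}+\gamma_n\bar s.$$
Summing over $n\le N$, we find an index $n\le N$ with $R_n\le2\bar s\,\varepsilon_N/\kappa$. The second assertion follows from Lemma 2.5.

For the first assertion, Lemma 2.6 gives
$$\operatorname{dist}\big(0,Ay_n+N_C(y_n)\big)\le\tau^{-1}\|Jw_n-Jy_n\|+L\|w_n-y_n\|.$$
By homogeneity, (3.12) holds on every bounded set with a suitable constant. So the right side is at most a constant multiple of $R_n^{1-1/p}+R_n^{1/2}$. Since $(R_n)$ is bounded and $1-1/p\le1/2$, the assertion follows. □

## 4. Example

We show that the factor $1/D$ in (3.8) has the right order. Let $E=\mathbb R^n$ with $n$ even, fix $2<r<\infty$, and put
$$D=n^{1/2-1/r},\qquad\|x\|_s=\|x\|_{\ell_r},\qquad\|x\|_c=D^{-1}\|x\|_{\ell_2}.$$
Then $\|x\|_c\le\|x\|_s\le D\|x\|_c$. Moreover, $\delta_c(\varepsilon)\ge\varepsilon^2/8$ and $\rho_s(t)\le(r-1)t^2/2$. Theorem 3.2 with $\eta=1$ gives a norm between $\|\cdot\|_{\ell_r}$ and $2\|\cdot\|_{\ell_r}$ such that
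$$\tilde\delta(\varepsilon)\ge c'\varepsilon^2/D^2,\qquad\tilde\rho(t)\le Krt^2,$$
with absolute constants $c'$ and $K$.

Conversely, let $|||\cdot|||$ be any norm between $\|\cdot\|_{\ell_r}$ and $2\|\cdot\|_{\ell_r}$, with modulus of convexity $\tilde\delta$. Put $\varepsilon=n^{-1/r}$. Let $m_j$ be the largest norm of a vector $\frac\varepsilon2\sum_{i\le j}\pm\mathbf e_i$, where $(\mathbf e_i)$ is the standard basis. Then $m_j\le1$ and $m_{n/2}\ge1/4$.

For $j<n$, each vector of level $j$ is the midpoint of two vectors of level $j+1$ at distance at least $\varepsilon$. Thus $m_j\le(1-\tilde\delta(\varepsilon))m_{j+1}$. It follows that $1/4\le(1-\tilde\delta(\varepsilon))^{n/2}$, and so
$$\tilde\delta(\varepsilon)\le\frac3n=\frac{3\varepsilon^2}{D^2}.$$
At this value of $\varepsilon$, the lower bound of Theorem 3.2 is attained up to an absolute constant.

**Remark 4.1.**

(i) Theorem 3.2 strengthens the uniform case of the averaging theorems of Asplund [2] and of John and Zizler [9]: both moduli are retained up to constants. Corollary 3.2 replaces the two norms in Pisier's theorem [16] by one, and needs no lattice structure.

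(ii) Corollary 3.1 is a nonlinear counterpart of Kwapień's factorization theorem [12]. A convex function takes the place of the quadratic form, and arbitrary moduli take the place of the exponent $2$.

(iii) Suppose that an abelian group of linear mappings preserves both norms in Theorem 3.2. The functions $f$ satisfying Corollary 3.1 form a nonempty convex set that is compact for pointwise convergence and invariant under the group. By the Markov–Kakutani theorem, $f$ can be chosen invariant, and then the new norm is invariant too. In particular, Theorem 3.2 holds for complex spaces.

(iv) Theorem 3.3 complements the strong convergence theorem of [10] with a residual bound. We take $A$ and $T$ to be defined on all of $E$ because (1.2) may evaluate them outside $C$. The bound concerns the best of the first $N$ iterates, and we do not claim that it is optimal.

(v) The class of demigeneralized mappings depends on the norm, so the hypothesis on $T$ must be checked in the new norm. For the variational inequality alone, one takes $T$ to be the identity. Renorming then leaves monotonicity and the solution set unchanged, and it alters the Lipschitz constant and the residual only by constant factors.
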